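# Convex concentration and generalized products of random vectors, with an application to Hanson–Wright-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louart and Couillet proved a multi-regime concentration inequality for a product $\phi(Z_1,\dots,Z_m)$ of dependent random vectors, assuming that all Lipschitz observations of $(Z_1,\dots,Z_m)$ concentrate. We assume this only for the convex ones. For every multilinear $\phi$, the linear observations of the product then satisfy the same inequality, up to one factor in the first regime. This factor consists of the UMD constants of the norms and a logarithm raised to the power $\lfloor m/2\rfloor-1$. The power is optimal for every $m$, and the UMD constants cannot be omitted. The conclusion fails for convex observations, which answers a question of Adamczak on the uniform Hanson–Wright inequality.

## Introduction

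Concentration hypotheses can replace independence in the study of a random vector $Z$, and they come in two strengths. *Lipschitz concentration*, written $Z\propto\mathcal E_q(\sigma)$, requires
$$\mathbb P\big(|f(Z)-\mathbb Ef(Z)|>t\big)\le 2e^{-(t/\sigma)^q}$$
for every $1$-Lipschitz $f$. It holds for Gaussian vectors, but fails with a dimension-free $\sigma$ for a vector of independent signs. *Convex concentration*, written $Z\propto_c\mathcal E_q(\sigma)$, requires the inequality only for convex $f$. By Talagrand's theorem [Tal95], it also covers vectors with independent bounded entries.

Let $Z=(Z_1,\dots,Z_m)$ be Lipschitz concentrated. Suppose that the variations of $\phi$ in each variable are controlled by the product of semi-norms of the other variables, and that these semi-norms have typical sizes $\mu_1,\dots,\mu_m$. The main theorem of Louart and Couillet [LC21] states that
$$\phi(Z)\propto\sum_{l=1}^m\mathcal E_{q/l}\big(\sigma^l\mu^{(m-l)}\big),\tag{1}$$
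where $\mu^{(k)}$ is the product of the $k$ largest $\mu_i$. The authors point out that they could not prove it under convex concentration. Their argument restricts an observation of $\phi$ to a set where it is Lipschitz, and this restriction is in general not convex.

This article settles the convex case. For a multilinear $\phi$ and $Z\propto_c\mathcal E_q(\sigma)$, Theorem 4.1 gives the linear concentration
$$\phi(Z)\in\mathbb E\phi(Z)\pm\mathcal E_q\big(\kappa\,\sigma\mu^{(m-1)}\big)+\sum_{l=2}^m\mathcal E_{q/l}\big(\sigma^l\mu^{(m-l)}\big),\qquad \kappa=\beta\beta'^{\,m-1}\log^{\lfloor m/2\rfloor-1}\!\Big(e+\frac\rho\sigma\Big).\tag{2}$$
Here $\rho=\mathbb E\|Z-\mathbb EZ\|$, and $\beta,\beta'$ are the UMD constants of the norms and of the semi-norms. These constants equal $1$ for Euclidean norms. They are bounded for $\ell_p$ and Schatten norms with fixed $1<p<\infty$, and at most logarithmic in the dimension for the sup, spectral and nuclear norms. In particular, with bounded UMD constants and at most three factors, the rates in (1) are kept exactly. The theorem also allows heavy tails.

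Inequality (2) has a weaker hypothesis than (1), and also a narrower conclusion. We show that each difference is forced.

- For every $m\ge4$, the logarithm is needed with exactly the power $\lfloor m/2\rfloor-1$, even in Euclidean spaces.
- For $m=2$ one may take $\kappa=\beta$, and this order is optimal. For $m=3$ and Euclidean norms, a bad choice of semi-norms causes a loss of order $\sqrt{\rho/\sigma}$.
- Convex observations of the entry-wise square $X\odot X\in\mathbb R^n$ can fluctuate $n^{1/4}$ times more than (1) would predict. This answers negatively a question of Adamczak [Ada15].

The earlier results under convex concentration alone concern particular products. Adamczak [Ada15] treats quadratic forms on Euclidean spaces, and Meckes and Szarek [MS12] treat traces of matrix polynomials. Louart [Lou22] proves linear concentration for entry-wise products, and for matrix products in the nuclear norm. These arguments rely on explicit decompositions into convex functions. Results for more general functionals need other hypotheses: Sobolev-type inequalities in [AW15], independence in [Ver20, Hu26], and Lipschitz concentration in Louart's extension of (1) to general tails [Lou24]. The role of the UMD property is suggested by the work of Kalton, Konyagin and Veselý [KKV08], who use it to characterize the quadratic forms that are differences of continuous convex functions.

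We do not construct any decomposition. Instead we run a Markov chain that alternates between the law of $Z$ and its law conditioned on a deviation event. Convex concentration allows this chain to be almost a martingale. A large deviation would make the mean of the product oscillate at every step, and we show that it cannot oscillate that much.

After fixing the notation **(I)**, we turn convex concentration into couplings **(II)** and bound the oscillations of a multilinear form along a martingale **(III)**. The concentration of products follows **(IV)**. We then prove its optimality **(V)** and finish with Hanson–Wright inequalities **(VI)**.

## 1. Basics and notations of the convex concentration framework

All spaces are real and finite-dimensional, and $m\ge2$ is a fixed integer. We write $[m]=\{1,\dots,m\}$. The constants $C,c>0$ may change from line to line. They depend only on $m$, and on $q$ when it is present. For $\mu\in\mathbb R_+^m$, the product of the $k$ largest entries is $\mu^{(k)}$, and $\mu^{(0)}=1$.

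**Definition 1.1 (Convex concentration).** A *profile* is a continuous non-increasing function $\omega:(0,1]\to(0,\infty)$. A random variable $\xi\ge0$ is *dominated by* $\omega$ if $\mathbb P(\xi>\omega(u))\le u$ for all $u\in(0,1]$. An integrable random vector $Z$ is *convexly concentrated with profile* $\omega$ if $|f(Z)-\mathbb Ef(Z)|$ is dominated by $\omega$ for every convex $1$-Lipschitz $f$.

To a profile we attach the scales
$$\sigma_\varepsilon=\Big(\int_0^1\omega(\varepsilon v)^m\,dv\Big)^{1/m}\ge\sigma_1,\qquad 0<\varepsilon\le1,$$
which we assume finite. If $\xi$ is dominated by $\omega$ and $\mathbb P(A)\ge\varepsilon$, then $\mathbb P(\xi>\omega(\varepsilon v)\mid A)\le v$. Integrating the quantiles gives
$$\mathbb E[\xi^m\mid A]^{1/m}\le\sigma_\varepsilon.\tag{3}$$

The notation $Z\propto_c\mathcal E_q(\sigma)$ corresponds to $\omega(u)=\sigma\log^{1/q}(2/u)$. Since $\log\frac2{\varepsilon v}\le\log\frac2\varepsilon\cdot\log_2\frac2v$, in that case
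$$c\sigma\le\sigma_\varepsilon\le C\sigma\log^{1/q}(2/\varepsilon).\tag{4}$$
Following [LC21], the *linear concentration* $Y\in\mathbb EY\pm\sum_l\mathcal E_{q_l}(s_l)$ means that every linear form $u$ of norm at most $1$ satisfies
$$\mathbb P\big(|u(Y-\mathbb EY)|>t\big)\le C\max_le^{-(t/Cs_l)^{q_l}}\qquad(t>0).$$

**Definition 1.2 (UMD constant).** For a normed or semi-normed space $V$, let $\beta(V)$ be the least $\beta\ge1$ such that
$$\Big\|\sum_r\epsilon_rd_r\Big\|_{L^2}\le\beta\Big\|\sum_rd_r\Big\|_{L^2}$$
for all finite $V$-valued martingale difference sequences $(d_r)$ and all deterministic signs $\epsilon_r$.

We use the following standard facts [HNVW16, Chapter 4]. A semi-norm is handled by taking the quotient by its kernel.

- The inequality holds in $L^m$ with constant $C\beta(V)$. By convexity it then holds for all deterministic coefficients $\epsilon_r\in[-1,1]$.
- Finitely valued martingales suffice in the definition, and $\beta(V^*)=\beta(\ell_2^n(V))=\beta(V)$.
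- Euclidean spaces have $\beta=1$. For $p\ge2$, the spaces $\ell_p$ and $\ell_p(\ell_2)$ have $\beta\le Cp$, and so does the Schatten class $S_p$ [Ran02].

Taking $p$ of order $\log(ed)$ and using duality, the sup, spectral and nuclear norms in dimension at most $d$ have $\beta\le C\log(ed)$.

**Definition 1.3 (Product).** Let $(E_i,\|\cdot\|_i)$, $i\in[m]$, be normed spaces, each carrying a semi-norm $\|\cdot\|_i'$. An $m$-linear map $\phi$ from $E=E_1\times\dots\times E_m$ to a normed space is a *product* if
$$\|\phi(z_1,\dots,z_m)\|\le\|z_i\|_i\prod_{j\ne i}\|z_j\|_j'\qquad\text{for all }i\in[m],\ z\in E.\tag{5}$$

For multilinear maps, (5) is equivalent to the variation hypothesis of [LC21]. That hypothesis has $\max(\|z_j\|'_j,\mu_j)$ in place of $\|z_j\|_j'$, and dilating $z_j$ removes the maximum.

We give $E$ the norm $\max_i\|z_i\|_i$ and set
$$\beta=\max_i\beta(E_i,\|\cdot\|_i),\qquad\beta'=\max_i\beta(E_i,\|\cdot\|_i'),$$
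$$\kappa(x)=\begin{cases}\beta&\text{if }m=2,\\ \beta\beta'^{\,m-1}\log^{\lfloor m/2\rfloor-1}(e+x)&\text{if }m\ge3.\end{cases}$$

## 2. From convex concentration to couplings with a small drift

A *coupling from $\nu$ to $\tilde\nu$* is a pair $(X,Y)$ with $X\sim\nu$ and $Y\sim\tilde\nu$. Its *drift* is $\|\mathbb E[Y\mid X]-X\|_{L^m}$. We need the duality theorem of Gozlan, Roberto, Samson and Tetali.

**Theorem 2.1 ([GRST17, Theorem 2.11(3)]).** *For laws $\nu,\tilde\nu$ with finite first moments on a normed space, the infimum of the $m$-th power of the drift over all couplings from $\nu$ to $\tilde\nu$ equals*
$$\sup_f\Big(\int f^\flat\,d\nu-\int f\,d\tilde\nu\Big),\qquad f^\flat(x)=\inf_y\big(f(y)+\|x-y\|^m\big).$$
*The supremum runs over convex Lipschitz functions that are bounded below.*

Deriving transport bounds from concentration is a known idea; see [GRS11] for the Lipschitz setting. The version below needs only convex observations.

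**Lemma 2.2.** *Let $Z$ be convexly concentrated with profile $\omega$, and let $A,B$ be events of probability at least $\varepsilon$. There is a coupling from the law of $Z$ given $A$ to the law of $Z$ given $B$ with drift at most $3\sigma_\varepsilon$.*

*Proof.* Take $f$ as in Theorem 2.1 and put $G(s)=\mathbb P(f(Z)\le s)$. Fix $s$ with $G(s)>0$. The distance $g$ to the convex set $\{f\le s\}$ is convex and $1$-Lipschitz, and $g(Z)$ vanishes with probability $G(s)$. Hence $\mathbb Eg(Z)\le\omega(u)$ for every $u<G(s)$. By continuity, $\mathbb Eg(Z)\le\omega(G(s))$.

Since $f^\flat\le s+g^m$, inequality (3) gives
$$\mathbb E[f^\flat(Z)\mid A]\le s+\big(\omega(G(s))+\sigma_\varepsilon\big)^m.\tag{6}$$
For every $u\in(0,1]$ we have $\mathbb P(G(f(Z))<u)\le u$. Thus $G(f(Z))>0$ almost surely, and $\omega(G(f(Z)))$ is dominated by $\omega$. Substitute $s=f(Z)$ in the right side of (6), average conditionally on $B$, and use (3) again:
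$$\mathbb E[f^\flat(Z)\mid A]\le\mathbb E[f(Z)\mid B]+(2\sigma_\varepsilon)^m.$$
By Theorem 2.1, the infimum of the drifts is at most $2\sigma_\varepsilon$. ∎

The hypotheses on $A$ and $B$ are symmetric, so such couplings exist in both directions.

## 3. Oscillations of a multilinear form along a martingale

For a finite real sequence $h$, write $\mathrm{TV}(h)=\sum_r|h(r)-h(r-1)|$.

**Lemma 3.1.** *Let $T$ be an $m$-linear form on semi-normed spaces $V_1,\dots,V_m$ with $|T(v)|\le\prod_i\|v_i\|$. Let $M_r=(M_r^1,\dots,M_r^m)$, $0\le r\le N$, be a martingale in $L^m$. Then*
$$\mathrm{TV}\big(r\mapsto\mathbb ET(M_r)\big)\le C\log^{\lfloor m/2\rfloor-1}(eN)\prod_{i=1}^m\beta(V_i)\|M_N^i\|_{L^m}.$$
*For $m=2$, the factor $\beta(V_1)\beta(V_2)$ can be replaced by $\min_i\beta(V_i)$.*

The case $m=2$ is the dual form of the UMD inequality. The absence of a logarithm for $m=3$ has a counterpart for bilinear singular integrals [DLMV20]. In general, each ordering constraint between two times costs the classical logarithm of triangular truncation [KP70]. The point of the proof is to use only $\lfloor m/2\rfloor-1$ such constraints.

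*Proof.* Put $d_r^i=M_r^i-M_{r-1}^i$. For $I\subset[m]$, write $M_r^I=\bigotimes_{i\in I}M_r^i$ and $d_r^I=\bigotimes_{i\in I}d_r^i$. Juxtaposition denotes the tensor product with the factors in their natural order, and $T$ is viewed as a linear form on tensors. Choose signs $\epsilon_r$ such that the total variation equals
$$S=\sum_{r=1}^N\epsilon_r\,\mathbb ET\big(M_r^{[m]}-M_{r-1}^{[m]}\big).$$

*Step 1: grouping the increments.* Expanding $M_{r-1}^i=M_r^i-d_r^i$ gives
$$M_{r-1}^I+\sum_{i\in I}d_r^iM_{r-1}^{I\setminus\{i\}}=\sum_{J\subset I}(-1)^{|J|}(1-|J|)\,d_r^JM_r^{I\setminus J}=M_r^I-\Delta_r^I,$$
where
$$\Delta_r^I=\sum_{J\subset I,\ |J|\ge2}(-1)^{|J|}(|J|-1)\,d_r^JM_r^{I\setminus J}.$$
The sum over $i$ has zero conditional mean given $\mathcal F_{r-1}$. Therefore $S=\sum_r\epsilon_r\mathbb ET(\Delta_r^{[m]})$, and
$$M_r^I=\mathbb E\Big[M_N^I-\sum_{s>r}\Delta_s^I\ \Big|\ \mathcal F_r\Big].\tag{7}$$

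Insert (7) for the factor $M_r^{[m]\setminus J}$ in each term of $S$. The other factor $d_r^J$ is $\mathcal F_r$-measurable, so the conditioning disappears under the expectation. Repeat this for the factors $M_s^I$ that appear. Each round removes at least two indices from $I$, and $\Delta^I_s=0$ when $|I|\le1$. So $S$ is a linear combination, with coefficients depending only on $m$, of the quantities
$$\mathbb E\sum_{r_1<\dots<r_k}\epsilon_{r_1}T\big(d_{r_1}^{J_1}\cdots d_{r_k}^{J_k}M_N^{J_0}\big).\tag{8}$$
Here $J_0,\dots,J_k$ partition $[m]$, the set $J_0$ may be empty, and $|J_a|\ge2$ for $a\ge1$. In particular $1\le k\le\lfloor m/2\rfloor$.

*Step 2: separating the times.* Give each $i\notin J_0$ its own time $s_i\in[N]$. The summation in (8) imposes equalities inside each $J_a$, and $k-1$ strict inequalities between representatives of consecutive groups. For $s,s'\in[N]$,
$$\mathbf 1_{s=s'}=\int_0^1e^{2\pi\mathrm i(s'-s)u}\,du,\qquad\mathbf 1_{s<s'}=\int_0^1e^{2\pi\mathrm i(s'-s)u}K_N(u)\,du,$$
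where $K_N(u)=\sum_{n=1}^Ne^{-2\pi\mathrm inu}$ has $L^1$ norm at most $C\log(eN)$.

Extend $T$ to the complexified spaces. Then (8) is an integral, against a complex measure of total mass at most $C\log^{k-1}(eN)$, of expressions
$$\mathbb ET\Big(M_N^{J_0}\bigotimes_{i\notin J_0}\sum_{s=1}^N\alpha_i(s)d_s^i\Big)$$
with deterministic coefficients $|\alpha_i(s)|=1$. The sign $\epsilon_{r_1}$ is absorbed in one of the $\alpha_i$. Split each $\alpha_i$ into its real and imaginary parts. Hölder's inequality and the UMD inequality in $L^m$ bound each expression by $C\prod_i\beta(V_i)\|M_N^i\|_{L^m}$. This proves the first claim.

For $m=2$, orthogonality of increments gives $S=\mathbb ET(\sum_r\epsilon_rd_r^1,M_N^2)=\mathbb ET(M_N^1,\sum_r\epsilon_rd_r^2)$, so either UMD constant suffices. ∎

The next proposition is the central step. It shows that one martingale step changes the mean of a product very little, provided the step can be repeated.

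**Proposition 3.2.** *Let $T$ be a real-valued product on $E$, and let $\nu_0,\nu_1$ be laws with finite $m$-th moments. Suppose that there are couplings of drift at most $\delta>0$ in both directions, and let $(X,Y)$ be the one from $\nu_1$ to $\nu_0$. Put $a_i=(\mathbb E\|Y_i\|_i'^{\,m})^{1/m}$ and $R=\|Y-\mathbb EY\|_{L^m}$. Then*
$$\big|\mathbb ET(Y)-\mathbb ET(\mathbb E[Y\mid X])\big|\le C\,\kappa(R/\delta)\,\delta\,a^{(m-1)}.$$

*Proof.* Let $N=1+\lfloor R/\delta\rfloor$. Using the kernels of the two couplings alternately, build a Markov chain $(X_r)_{-2N\le r\le2}$ with law $\nu_0$ at even times and $\nu_1$ at odd times. Let $(\mathcal F_r)$ be its filtration. For $-2N\le r\le0$, consider the two martingales
$$M_r=\mathbb E[X_0\mid\mathcal F_r],\qquad\tilde M_r=\mathbb E[X_2\mid\mathcal F_r].$$
The two drift bounds and Jensen's inequality give
$$\|\tilde M_0-M_0\|_{L^m}\le\|\mathbb E[X_2\mid\mathcal F_1]-X_1\|_{L^m}+\|\mathbb E[X_1\mid\mathcal F_0]-X_0\|_{L^m}\le2\delta.$$
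Since $X_0,X_2\sim\nu_0$, the $j$-th components of $M_0$, $\tilde M_0$ and $\mathbb EY$ all have $L^m$ norm at most $a_j$ for the semi-norm $\|\cdot\|_j'$.

By multilinearity,
$$T(\tilde M_r)-T(M_r)=\sum_{i=1}^mT\big(\tilde M_r^1,\dots,\tilde M_r^{i-1},\tilde M_r^i-M_r^i,M_r^{i+1},\dots,M_r^m\big).$$
Apply Lemma 3.1 to the $i$-th term, with the norm $\|\cdot\|_i$ in slot $i$ and the semi-norms in the other slots. This is allowed by (5). Do the same with the constant martingale $\mathbb EY$ in place of $\tilde M$. With $K=C\kappa(R/\delta)a^{(m-1)}$, we obtain
$$\mathrm{TV}\big(\mathbb ET(\tilde M_\cdot)-\mathbb ET(M_\cdot)\big)\le K\delta,\qquad\mathrm{TV}\big(\mathbb ET(M_\cdot)\big)\le KR.\tag{9}$$

For $0\le j<N$, put
$$\gamma_j=\mathbb ET(M_{-2j})-\mathbb ET(M_{-2j-1}).$$
The quantity to be bounded is $|\gamma_0|$. The second inequality in (9) gives $\min_j|\gamma_j|\le KR/N\le K\delta$.

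The laws and kernels of the chain have period $2$, so $\tilde M_r$ has the same law as $M_{r-2}$ for $r\ge-2N+2$. Thus, for $j\le N-2$,
$$\gamma_{j+1}=\mathbb ET(\tilde M_{-2j})-\mathbb ET(\tilde M_{-2j-1}).$$
So $\gamma_{j+1}-\gamma_j$ is the increment of $\mathbb ET(\tilde M_\cdot)-\mathbb ET(M_\cdot)$ between the times $-2j-1$ and $-2j$. The first inequality in (9) gives $\sum_j|\gamma_{j+1}-\gamma_j|\le K\delta$. Hence $|\gamma_0|\le2K\delta$. ∎

## 4. Concentration of products of convexly concentrated vectors

**Theorem 4.1 (Generalized products under convex concentration).** *Consider:*

- *a product $\phi$ on $E=E_1\times\dots\times E_m$;*
- *a random vector $Z=(Z_1,\dots,Z_m)\in E$, convexly concentrated with profile $\omega$, and $\rho=\mathbb E\|Z-\mathbb EZ\|$;*
- *numbers $\mu_i\ge\sigma_1$ such that each $(\|Z_i\|_i'-\mu_i)_+$ is dominated by $\omega$.*

*For every linear form $u$ of norm at most $1$ and every $\varepsilon\in(0,1]$, with probability at least $1-2\varepsilon$,*
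$$\big|u(\phi(Z))-\mathbb Eu(\phi(Z))\big|\le C\Big(\kappa(\rho/\sigma_1)\,\sigma_\varepsilon\,\mu^{(m-1)}+\sum_{l=2}^m\sigma_\varepsilon^l\,\mu^{(m-l)}\Big),\tag{10}$$
*where $C$ depends only on $m$.*

*In particular, suppose that $Z\propto_c\mathcal E_q(\sigma)$, $\mu_i\ge\sigma$, and $\mathbb P(\|Z_i\|_i'>\mu_i+t)\le2e^{-(t/\sigma)^q}$ for all $t>0$. Then*
$$\phi(Z)\in\mathbb E\phi(Z)\pm\mathcal E_q\big(\kappa(\rho/\sigma)\,\sigma\mu^{(m-1)}\big)+\sum_{l=2}^m\mathcal E_{q/l}\big(\sigma^l\mu^{(m-l)}\big).\tag{11}$$

*Proof.* Put $T=u\circ\phi$, and let $A$ be an event with $\mathbb P(A)\ge\varepsilon$. Let $\nu_0$ be the law of $Z$ and $\nu_1$ its law given $A$. Lemma 2.2 provides couplings in both directions with drift at most $\delta=3\sigma_\varepsilon$. Let $(X,Y)$ be the one from $\nu_1$ to $\nu_0$, and put $\bar Y=\mathbb E[Y\mid X]$.

By (3), the parameters of Proposition 3.2 satisfy $a_i\le\mu_i+\sigma_1\le2\mu_i$ and $R\le\rho+\sigma_1$. Hence
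$$|\mathbb ET(Z)-\mathbb ET(\bar Y)|\le C\kappa(\rho/\sigma_1)\,\sigma_\varepsilon\,\mu^{(m-1)}.$$
By (3) and Jensen's inequality, $\|X_j\|_j'$ and $\|\bar Y_j\|_j'$ both have $L^m$ norm at most $\mu_j+\sigma_\varepsilon$. Change $\bar Y$ into $X$ one component at a time. Then (5) and Hölder's inequality give
$$|\mathbb ET(\bar Y)-\mathbb ET(X)|\le\delta\sum_{i=1}^m\prod_{j\ne i}(\mu_j+\sigma_\varepsilon)\le C\sum_{l=1}^m\sigma_\varepsilon^l\,\mu^{(m-l)}.$$

Let $s$ be the right side of (10). Since $\mathbb ET(X)=\mathbb E[T(Z)\mid A]$, we have shown that
$$\big|\mathbb E[T(Z)\mid A]-\mathbb ET(Z)\big|\le s\qquad\text{whenever }\mathbb P(A)\ge\varepsilon.$$
Each of the two events $\{\pm(T(Z)-\mathbb ET(Z))>s\}$ therefore has probability less than $\varepsilon$. This proves (10).

For (11), multiply the $\mu_i$ by a constant so that $\mu_i\ge\sigma_1$. Let $s_1,\dots,s_m$ be the $m$ scales in (11). By (4) and (10) with $\varepsilon=2e^{-h^q}$, the deviation exceeds $C\sum_ls_lh^l$ with probability at most $4e^{-h^q}$. This bound is trivial when $\varepsilon>1$, so it holds for all $h>0$. Take $h=\min_l\,(t/(Cms_l))^{1/l}$. ∎

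**Remark 4.2 (On the hypotheses).** The factors $Z_i$ may be dependent, and even equal, so the theorem covers homogeneous polynomial maps. The assumption on $\|Z_i\|_i'$ is the upper half of the one made in [LC21]. When $\|\cdot\|_i'\le\|\cdot\|_i$, it holds as soon as $\mu_i\ge\mathbb E\|Z_i\|_i'$, because the semi-norm is then convex and $1$-Lipschitz. Inequality (10) also covers the power profiles $\omega(u)=\sigma u^{-1/p}$ with $p>m$.

All the norms in the list of examples of [LC21] have at most logarithmic UMD constants, which gives the following consequence.

**Corollary 4.3.** *In Theorem 4.1, suppose that the norms $\|\cdot\|_i$ are Euclidean, and that each $\|\cdot\|_i'$ is a Euclidean semi-norm or a sup, spectral or nuclear norm. With $d=\dim E$,*
$$\kappa(\rho/\sigma_1)\le C\log^{m+\lfloor m/2\rfloor-2}(ed).$$

*Proof.* We have $\beta=1$ and $\beta'\le C\log(ed)$. An Auerbach basis of $E$ gives unit linear forms $u_1,\dots,u_d$ with $\|z\|\le\sum_j|u_j(z)|$. Linear forms are convex, so $\rho\le d\sigma_1$. ∎

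**Example 4.4 (Mixed matrix and entry-wise products).** Let $\phi$ combine $m$ matrices of size $p\times p$ through matrix products, entry-wise products and transpositions, as in $(X_1X_2\odot X_3X_4^T)X_5$. We have $\|A\odot B\|\le\|A\|\|B\|$ and $\|A\odot B\|_F\le\|A\|_F\|B\|$, and the same bounds hold for $AB$ and $BA$. So $\phi$ satisfies (5) for the Frobenius and spectral norms.

Suppose that $(X_1,\dots,X_m)\propto_c\mathcal E_2(1)$ and $\|\mathbb EX_i\|\le\sqrt p$. The usual net argument gives $\mathbb E\|X_i\|\le C\sqrt p$. All the $\mu_i$ can be taken equal, so the two extreme regimes absorb the others. In the Frobenius norm,
$$\phi(X)\in\mathbb E\phi(X)\pm\mathcal E_2\big(p^{\frac{m-1}2}\log^{m+\lfloor m/2\rfloor-2}(ep)\big)+\mathcal E_{2/m}(1).$$

## 5. Optimality of the observable diameter

When all the $\mu_i$ equal $1$ and $\sigma\le1$, inequality (11) bounds the standard deviation of a real-valued product by $C\kappa(\rho/\sigma)\sigma$. We now prove the corresponding lower bounds.

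**Theorem 5.1.** *In each case below, and for every sufficiently large even $N$, there are a real-valued product $\phi$ and a random vector $Z$ satisfying the hypotheses of (11), with $q=2$, $\mu_i=1$, $\sigma\le1$ and $\rho\le N\sigma$, such that the following holds.*

1. *For any $m\ge4$: the norms are Euclidean, $\beta'\le C$, $\dim E\le CN^3$, and*
$$\operatorname{Var}(\phi(Z))^{1/2}\ge c\,\sigma\log^{\lfloor m/2\rfloor-1}N.$$
2. *For $m=2$ and any nonzero normed space $V$: $E_1$ and $E_2$ are $\ell_2$-sums of copies of $V$ and $V^*$, so that $\beta=\beta(V)$, and*
$$\operatorname{Var}(\phi(Z))^{1/2}\ge c\,\sigma\beta.$$
3. *For $m=3$: the norms are Euclidean, and*
$$\operatorname{Var}(\phi(Z))^{1/2}\ge c\,\sigma\sqrt N.$$

The three examples come from one construction, which reverses the argument of Section 3. Let $V_1,\dots,V_m$ be normed spaces, and give their product the norm $|v|=(\sum_i\|v_i\|^2)^{1/2}$. Put $E_i=V_i^n$, with the norm $(\frac1n\sum_{k=1}^n\|z^k\|^2)^{1/2}$.

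**Lemma 5.2.** *Let $(U_0,U_1,U_2)$ be a finitely valued martingale in $\prod_iV_i$. Suppose that, for some point $v$ and some $\lambda\in(0,1]$,*
$$\mathcal L(U_0)=(1-\lambda)\mathcal L(U_2)+\lambda\delta_v.$$
*Let $R,D>0$ satisfy $\|U_1-v\|_{L^2}\le R$ and $|U_0-v|,|U_1-v|\le D$, and let $n\ge(D/\lambda R)^2$. Choose $\theta\in\{0,1\}$ uniformly and, given $\theta$, let $Z\in E$ consist of $n$ independent copies of $U_\theta$. Then $Z\propto_c\mathcal E_2(C_0\lambda R)$, for an absolute constant $C_0\ge4$. The same holds for a single factor.*

*Proof.* Let $f$ be convex and $1$-Lipschitz on $E$. It is then $1$-Lipschitz for the larger norm $(\frac1n\sum_k|z^k|^2)^{1/2}$. Let $(\mathbf U_0,\mathbf U_1,\mathbf U_2)$ collect $n$ independent copies of the martingale.

We use Talagrand's inequality for convex functions of independent bounded vectors ([Tal95]; see [Mec04] for the form with values in normed spaces). For $j=0,1$, it shows that $f(\mathbf U_j)$ deviates from its median by $t$ with probability at most $4e^{-nt^2/16D^2}$. Since $D/\sqrt n\le\lambda R$, it remains to prove that the two means differ by at most $\lambda R$.

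Jensen's inequality gives $\mathbb Ef(\mathbf U_0)\le\mathbb Ef(\mathbf U_1)$. For the other direction, replace each block of $\mathbf U_2$ by $v$, independently and with probability $\lambda$. The result has the law of $\mathbf U_0$. Its conditional mean given $\mathbf U_1$ has blocks $U_1^k-\lambda(U_1^k-v)$. Jensen's inequality and the Lipschitz bound give $\mathbb Ef(\mathbf U_0)\ge\mathbb Ef(\mathbf U_1)-\lambda R$. ∎

*Proof of Theorem 5.1.* Let $T$ be an $m$-linear form on $\prod_iV_i$. Let $(M_r)_{0\le r\le N}$ be a finitely valued martingale with deterministic $M_0=v$ and $\|M_N-v\|_{L^2}\le R$. Let $I$ be the set of times $r<N$ at which $\mathbb ET(M_{r+1})-\mathbb ET(M_r)$ is positive, and let $W$ be the sum of these positive increments.

Put $\lambda=1/(2N)$. Take an independent time $\tau$ with $\mathbb P(\tau=r)=\lambda(1-\lambda)^r$ for $0\le r<N$, and $\mathbb P(\tau=N)=(1-\lambda)^N$. Its law equals $\lambda\delta_0+(1-\lambda)\mathcal L((\tau+1)\wedge N)$. So Lemma 5.2 applies to
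$$U_0=M_\tau,\qquad U_1=M_{\tau+\mathbf 1_I(\tau)},\qquad U_2=M_{(\tau+1)\wedge N}.$$
It gives $Z\propto_c\mathcal E_2(\sigma)$ with $\sigma=C_0R/(2N)$. Moreover $\rho\le2R\le N\sigma$.

Set $T_n(z)=\frac1n\sum_kT(z^k)$. Since $\mathbb P(\tau=r)\ge1/(4N)$ for $r<N$, conditioning on $\theta$ yields
$$\operatorname{Var}(T_n(Z))^{1/2}\ge\tfrac12\big(\mathbb ET(U_1)-\mathbb ET(U_0)\big)\ge\frac W{8N}\ge c\,\sigma\,\frac WR.\tag{12}$$
We now choose $T$ and $M$ in each case. In all three, $R/N\to0$, so $\sigma\le1$ for large $N$.

*Case 1.* Let $k=\lfloor m/2\rfloor$ and $L=N/2$. Take $V_i=\mathbb R^L$ with the normalized Euclidean norm. Let $Hy(s)=\sum_{s'\ne s}y(s')/(s-s')$ be the discrete Hilbert transform, the classical extremal example for triangular truncation. With entry-wise products, define
$$T(x_1,\dots,x_m)=\frac1L\sum_{s=1}^L(x_1x_2)(s)\prod_{a=2}^kH(x_{2a-1}x_{2a})(s).$$
When $m$ is odd, include an extra factor $x_m(s)$ in the sum.

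Give $E_i=\mathbb R^{nL}$ the normalized $\ell_{2(m-1)}$ norm as its semi-norm, so that $\beta'\le C$. If one factor is measured in $\ell_2$ and the others in $\ell_{2(m-1)}$, the reciprocal exponents sum to $1$. Each pair $x_{2a-1}x_{2a}$ is then measured in some $\ell_p$ with $1<p<\infty$, where $H$ is bounded by M. Riesz's theorem. By Hölder's inequality, $\phi=T_n/C$ is a product.

Take two independent vectors $x,y$ of independent uniform signs. Reveal their entries in the order $x(1),y(1),x(2),y(2),\dots$, and let $x^r,y^r$ be their conditional means after $r$ steps. Put $M_r=(x^r,x^r,y^r,\dots,y^r)$, with the last component replaced by the all-ones vector when $m$ is odd.

The value $T(M_r)$ is deterministic. Revealing $x(s)$ increases it by $\frac1L(\sum_{j<s}1/j)^{k-1}$, so $W\ge c\log^{k-1}N$. All entries lie in $[-1,1]$, so $\|Z_i\|_i'\le1$, and we may take $R=D=\sqrt m$ and $n=4N^2$. Now apply (12).

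*Case 2.* Take $V_1=V$, $V_2=V^*$ and $T(x,y)=\langle x,y\rangle$. Choose a finitely valued martingale $(f_r)$ and signs $\epsilon_r$ such that
$$f_0=0,\qquad\|f_N\|_{L^2}=1,\qquad\Big\|\sum_r\epsilon_r(f_r-f_{r-1})\Big\|_{L^2}\ge\beta(V)/2.$$
Adding zero increments makes $N$ as large as we wish. Let $g\in L^2(V^*)$ be a unit norming functional of the last sum, and let $g_r=\mathbb E[g\mid f_0,\dots,f_r]$.

Orthogonality of increments gives $\mathrm{TV}(\mathbb E\langle f_\cdot,g_\cdot\rangle)\ge\beta(V)/2$. After replacing $g$ by $-g$ if necessary, the martingale $M=(f,g)$ has $W\ge\beta(V)/4$, and we may take $R=3$. Use $\|\cdot\|_i'=\|\cdot\|_i$ and $\phi=T_n$. Since $\mathbb E\|Z_i\|_i\le1$, Remark 4.2 and (12) give the claim.

*Case 3.* Consider the $b$-ary tree of depth $N$ with root $o$. Write $|w|$ for the depth of a vertex $w$ and $w^-$ for its parent. On the Euclidean space indexed by the vertices, define the symmetric form
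$$T(x,y,z)=\sum_{w\ne o}(-1)^{|w|}\big(x_{w^-}y_wz_w+x_wy_{w^-}z_w+x_wy_wz_{w^-}-x_wy_wz_w\big).$$
Its norm is at most $4$, whatever the value of $b$. For $w\ne o$, the coefficient of $x_w$ is
$$(-1)^{|w|}\Big(y_{w^-}z_w+y_wz_{w^-}-y_wz_w-\sum_{w'\text{ child of }w}y_{w'}z_{w'}\Big).$$

Let $y,z$ be the indicators of two descending paths from the root. The coefficients of $T(\cdot,y,z)$ vanish except possibly at the root, at the last common vertex, and at the next vertex on each path. These four coefficients have modulus at most $1$, so $\|T(\cdot,y,z)\|\le2$. For a path of length $r$, the value $T(y,y,y)=2\sum_{j=1}^r(-1)^j$ alternates between $0$ and $-2$.

Let $o=w_0,\dots,w_N$ be a uniformly random descending path, and put
$$Y_r=e_o+\sum_{j=1}^r\Big(e_{w_j}-\frac1b\sum_{w^-=w_{j-1}}e_w\Big).$$
This martingale stays within $\sqrt{N/b}$ of the indicator of $\{w_0,\dots,w_r\}$, whose norm is at most $\sqrt{N+1}$. For $b$ large enough, two properties follow. First, $\|T(\cdot,y,z)\|\le3$ for all possible values $y,z$ of the martingale. Second, $T(Y_r,Y_r,Y_r)$ is within $1/2$ of the alternating value above. So $M=(Y,Y,Y)$ has $W\ge N/2$, and we may take $R=\sqrt{3N}$.

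Let $V_i$ be the span of the possible values of $Y$, and let $\|\cdot\|_K$ be the gauge of their symmetric convex hull. Give $E_i$ the semi-norm $\max_k\|z^k\|_K$. Then $\phi=T_n/3$ is a product and $\|Z_i\|_i'\le1$. Inequality (12) concludes the proof. ∎

## 6. Hanson–Wright-like theorems

With two factors, Theorem 4.1 puts no UMD condition on the semi-norms, so they can be adapted to the form.

**Proposition 6.1 (Hanson–Wright inequality in a normed space).** *Let $X\propto_c\mathcal E_q(\sigma)$ in a normed space $V$, and let $A:V\to V^*$ be symmetric. Then*
$$\langle AX,X\rangle\in\mathbb E\langle AX,X\rangle\pm\mathcal E_q\Big(\beta(V)\,\sigma\big(\mathbb E\|AX\|_{V^*}+\sigma\|A\|\big)\Big)+\mathcal E_{q/2}\big(\sigma^2\|A\|\big).$$

*Proof.* We may assume $\|A\|=1$. Apply Theorem 4.1 and Remark 4.2 to $Z=(X,X)$, with $\|x\|'=\|Ax\|_{V^*}$ and $\mu_i=\mathbb E\|AX\|_{V^*}+\sigma$. ∎

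If $V$ is Euclidean and $X$ is centered, then $\mathbb E\|AX\|\le C\sigma\|A\|_F$, and we recover the Hanson–Wright inequality of [Ada15]. The proof given there splits $A$ into its positive and negative parts. Such a splitting is not available in $\ell_p$ for $1<p<2$ [KKV08], while Proposition 6.1 remains dimension-free.

With three factors, it can be better to avoid sup norms, as the next example shows.

**Example 6.2 (The matrix $XDY^T$).** Let $X,Y$ be $p\times n$ matrices with columns $x_i,y_i$, and let $D$ be diagonal. Assume that $(X,D,Y)\propto_c\mathcal E_2(1)$ for the Frobenius norms, and that $\|\mathbb Ex_i\|,\|\mathbb Ey_i\|,|\mathbb ED_i|\le1$. A matrix $A$ of nuclear norm at most $1$ factors as $B_2^TB_1$ with $\|B_1\|_F,\|B_2\|_F\le1$. Then
$$|\operatorname{Tr}(AXDY^T)|\le\sum_i\|B_1x_i\|\,|D_i|\,\|B_2y_i\|.$$
Take as semi-norms the $\ell_4$ norms of these three sequences. They satisfy (5), are dominated by the Frobenius norms, and have $\beta'\le C$. Their means are at most $Cn^{1/4}$, since each term has a bounded second moment and is concentrated. Hence, in the spectral norm,
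$$XDY^T\in\mathbb E[XDY^T]\pm\mathcal E_2(\sqrt n)+\mathcal E_{2/3}(1).$$
The observable diameter $\sqrt n$ is the one obtained in [LC21] under Lipschitz concentration.

Adamczak also proved a uniform inequality for a centered, Lipschitz concentrated $X\propto\mathcal E_2(1)$ and a bounded set $\mathcal A$ of matrices [Ada15, Theorem 2.4 in the arXiv version]. It states that $\sup_{A\in\mathcal A}(X^TAX-\mathbb EX^TAX)$ concentrates as
$$\mathcal E_2\Big(\mathbb E\sup_{A\in\mathcal A}\|(A+A^T)X\|\Big)+\mathcal E_1\Big(\sup_{A\in\mathcal A}\|A\|\Big).$$
He left open whether convex concentration is enough. It is not.

**Proposition 6.3.** *For every large $n$, there is a centered $X\in\{-1,0,1\}^n$ with $X\propto_c\mathcal E_2(C_0)$ for the Euclidean norm, such that*
$$\operatorname{Var}\big(\|X\odot X-\mathbb E[X\odot X]\|\big)^{1/2}\ge c\,n^{1/4}.$$

*Proof.* Apply Lemma 5.2 in $\mathbb R$, with $U_1=U_2$ a uniform sign, $v=0$, $\lambda=n^{-1/2}$ and $R=D=1$. Here $U_0$ equals $0$ with probability $\lambda$, independently of the sign, and equals $U_1$ otherwise. Multiplying the norm by $\sqrt n$ gives $X\propto_c\mathcal E_2(C_0)$.

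The vector $\mathbb E[X\odot X]$ is at distance $1/2$ from $\mathbf 1=(1,\dots,1)$. When $\theta=1$, we have $X\odot X=\mathbf 1$. When $\theta=0$, the variable $\|X\odot X-\mathbf 1\|^2$ is binomial with mean $\sqrt n$, so it exceeds $\sqrt n/2$ with probability tending to $1$. ∎

The variable in Proposition 6.3 is Adamczak's supremum for the set $\mathcal A$ of diagonal matrices with $\|A\|_F\le1$. His two parameters are then at most $2$ and $1$, so the uniform inequality fails. The same variable is a convex $1$-Lipschitz observation of a product with $\|X\|_\infty\le1$, so Theorem 4.1 does not extend to convex observations. It is also a Lipschitz function of $X$ on the cube, so multilinearity cannot be replaced by a bound on the variations alone.

**Remark 6.4 (The largest possible loss).** Let $Z\propto_c\mathcal E_q(\sigma)$ be centered in a Euclidean space, and let $\mathbb P(A)\ge\varepsilon$. Use Lemma 2.2 with $m=2$ and $\delta=3\sigma_\varepsilon$. Let $(X,Y)$ be the coupling from the law of $Z$ to its law given $A$, and put $\bar Y=\mathbb E[Y\mid X]$. Then $\|\bar Y\|_{L^2}\ge\|Z\|_{L^2}-\delta$, and the reverse coupling gives $\|Y\|_{L^2}\le\|Z\|_{L^2}+\delta$. Therefore
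$$\|Y-\bar Y\|_{L^2}^2=\|Y\|_{L^2}^2-\|\bar Y\|_{L^2}^2\le4\delta\big(\|Z\|_{L^2}+\delta\big).$$
This bounds $\|Y-X\|_{L^2}$, and hence $|\mathbb E[f(Z)\mid A]-\mathbb Ef(Z)|$ for every $1$-Lipschitz $f$. Taking deviation events for $A$, as in Theorem 4.1, gives $Z\propto\mathcal E_q\big(C\sqrt{\sigma(\sigma+\rho)}\big)$. So no Lipschitz observation loses more than a factor of order $\sqrt{1+\rho/\sigma}$. Theorem 5.1(3) and Proposition 6.3 both attain this order.

## Conclusion

Under convex concentration, the linear observations of any multilinear product can be handled by the same steps as in the Lipschitz setting. One bounds the variations by semi-norms and estimates the sizes of these semi-norms. The only additional step is to bound the UMD constants. The cost falls on the first regime alone, and for bounded UMD constants its worst-case order is exactly $\log^{\lfloor m/2\rfloor-1}(e+\rho/\sigma)$. The dependence on $\beta$ is optimal for $m=2$. For $m\ge3$ we have shown that $\beta'$ cannot be omitted, but we have not determined the best powers of $\beta$ and $\beta'$.
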